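# Cooperative Extremum Seeking Without Formation Collapse: When Indexing the Robots Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a team of $d+1$ robots in $\mathbb R^d$, $d\ge2$, acquires a formation by linear feedback while climbing a gradient estimated from its own measurements. The estimate exists only while the robots remain affinely independent. We ask whether this can always be arranged by choosing which robot takes which place in a formation whose shape and orientation are prescribed. The answer is yes if and only if $d\le3$ and all formation gains are equal. In every other case, there is an open set of initial positions from which all $(d+1)!$ choices collapse the formation. On any given strictly concave quadratic field, almost all of these positions send the team to infinity in finite time under every choice. For equal gains and $d\le3$, some choice satisfies a Brunn–Minkowski type volume bound with the optimal constant $(d+1)/2^d$. For equal gains we also determine the fraction of the team's spread that can be retained in all directions. In the worst case it is exactly $\sin15^\circ$ in the plane, and of order $\kappa^{-1/4}$ in space, where $\kappa$ is the distortion between the initial and desired formations.

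## I. Introduction

A group of robots can estimate the gradient of a signal field from simultaneous measurements, provided that it does not lie in a hyperplane. This condition is often taken as a hypothesis. The swarm in [2] starts from a non-degenerate deployment and keeps its shape. In [3], the relative positions of each agent's neighbours are assumed to span the space, and the bound on the estimation error is inversely proportional to a smallest singular value.

Skobeleva, Fidan, Ugrinovskii and Petersen [1] let three planar robots acquire their formation during the search, so they have to prove the condition. They do so by choosing both the indexing of the robots and the orientation of the desired triangle after seeing the initial positions [1, Assumption 2, Lemma 1]. For identical robots the first choice is free. The second changes the control objective. It is therefore natural to ask whether the first is enough.

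Related questions have been studied elsewhere. The assignment that minimizes total squared distance is used in [4] to avoid collisions along straight paths. It need not prevent collapse: between the triangles with vertices $(\pm1,0),(0,\epsilon)$ and $(\pm1,0),(0,-\epsilon)$, for small $\epsilon$, it sends the middle robot across the line through the other two. In shape interpolation, polar decomposition keeps a simplex non-degenerate by moving its vertices along curved paths [5]. In matrix theory, the row signs of a matrix can be chosen to exclude the single eigenvalue $-1$ [6], [7]. With equal gains, our question asks instead for a permutation that excludes the whole negative real axis. We are not aware of an earlier treatment of it.

We obtain (i) the complete list of dimensions and gains for which indexing always suffices, (ii) sharp bounds on volume and conditioning in those cases, and (iii) two remedies for the other cases. The use of widely separated scales to reduce a spectral question to leading principal minors, in Lemma 2 and Proposition 1, goes back to Fisher and Fuller [8].

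Section II states the problem. Section III develops the bounds and the classification, and Section IV gives the remedies. Section V concludes. The longer proofs are in the Appendix.

## II. Problem Definition

Let $d\ge2$. Robots $0,\dots,d$ obey $\dot x_i=v_i$ in $\mathbb R^d$ and measure a field $f$ at their positions. Put $r_i=x_i-x_0$, and let $R$ have rows $r_1^T,\dots,r_d^T$. The desired offsets $r_i^*$ form a prescribed invertible matrix $R^*$, and $r_0^*=0$. The control law of [1], written in dimension $d$, is

$$
v_0=k_0g,\qquad v_i=-k_i(r_i-r_i^*)+k_0g,\qquad g=R^{-1}\big[f(x_i)-f(x_0)\big]_{i=1}^d, \tag{1}
$$

with positive gains. The formation gain $k_i$ belongs to place $i$ of the formation.

A *deployment* is an affinely independent tuple $(p_0,\dots,p_d)$ of starting points. An *indexing* is a permutation $\sigma$ of $\{0,\dots,d\}$, and it sets $x_i(0)=p_{\sigma(i)}$. In particular, it selects the lead robot. With $K=\operatorname{diag}(k_1,\dots,k_d)$, the formation matrix is

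$$
R_\sigma(t)=R^*+e^{-Kt}\big(R_\sigma(0)-R^*\big) \tag{2}
$$

for as long as the solution exists, whatever the field. We use (2) to define the formation, up to translation, for all $t\ge0$. The indexing is *admissible* if $R_\sigma(t)$ is invertible for all $t\ge0$.

**Problem 1.** Determine the dimensions, desired formations and gains for which every deployment has an admissible indexing. In those cases, determine how far from collapse the formation can be kept.

We measure distance from collapse in two ways. The first is the volume $V(t)$ of the simplex spanned by the robots. The second is their *spread* in a direction $u\ne0$,

$$
w_t(u)=\Big(\sum_i\big(u^T(x_i(t)-\bar x(t))\big)^2\Big)^{1/2},
$$

where a bar denotes a centroid. Let $V_*$ and $w_*$ be the same quantities for the desired formation. The *distortion* of the deployment is

$$
\kappa=\frac{\max_u w_0(u)/w_*(u)}{\min_u w_0(u)/w_*(u)}.
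$$

It does not depend on the indexing. It equals one exactly when the two configurations have proportional covariance matrices.

## III. Invertibility of the Formation Matrix

In Subsections A–C, all formation gains equal $k$, and $s=e^{-kt}$.

### A. Permutations and polar factors

Let $H\subset\mathbb R^{d+1}$ be the space of vectors with zero sum. Permutations act orthogonally on $H$ by $(\Pi_\sigma z)_i=z_{\sigma(i)}$. Determinants of such operators are always taken on $H$. Define isomorphisms $X,Y:\mathbb R^d\to H$ by

$$
(Xu)_i=u^T(p_i-\bar p),\qquad (Yu)_i=u^T(r_i^*-\bar r^*),
$$

and put $A=XY^{-1}$. The condition number of $A$ is $\kappa$. For each desired formation, every invertible $A$ arises from some deployment. With $B=\Pi_\sigma A$, equation (2) gives

$$
\frac{V(t)}{V_*}=\big|\det((1-s)I+sB)\big|,\qquad w_t(u)=\big\|((1-s)I+sB)Yu\big\|. \tag{3}
$$

Write $A=QP$, with $Q$ orthogonal and $P$ symmetric positive definite.

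We use the classical fact that the exterior powers $\Lambda^jH$, $0\le j\le\dim H$, are pairwise inequivalent, absolutely irreducible representations of the symmetric group [9, Proposition 3.12 and Exercise 4.6].

**Lemma 1.** For every orthogonal $Q$ on $H$, some $U=\Pi_\sigma Q$ satisfies $\det(I+U)\ge d+1$.

*Proof.* Let
$$h(\sigma)=\det(I+\Pi_\sigma Q)=\sum_{j=0}^d\operatorname{tr}\big(\Lambda^j\Pi_\sigma\,\Lambda^jQ\big),$$
and average over $\sigma$. By Schur orthogonality the summands are mutually orthogonal, and the $j$th has mean square $\|\Lambda^jQ\|_F^2/\binom dj=1$. The summand with $j=0$ is the constant $1$. Thus $\mathbb Eh=1$ and $\mathbb Eh^2=d+1$. Since $\Pi_\sigma Q$ is orthogonal, $h\ge0$. Hence $\max h\ge\mathbb Eh^2/\mathbb Eh=d+1$. ∎

This $U$ has no eigenvalue $-1$. For $d\le3$ it is therefore a rotation through some angle $\phi\in[0,\pi)$, and $\det(I+U)=2^d\cos^2(\phi/2)$. Consequently

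$$
\phi\le60^\circ\quad(d=2),\qquad \phi\le90^\circ\quad(d=3). \tag{4}
$$

These two values are the classical covering radii of the rotation groups of the triangle and the tetrahedron.

### B. Volume of the formation

**Theorem 1.** Let the formation gains be equal. Suppose that $d\le3$, or that $d$ is arbitrary and $\kappa=1$. Then some indexing satisfies

$$
V(t)\ \ge\ \frac{d+1}{2^d}\Big(s\,V(0)^{1/d}+(1-s)\,V_*^{1/d}\Big)^d\qquad\text{for all }t\ge0, \tag{5}
$$

and is therefore admissible. The constant is optimal for every $d$ and every desired formation.

*Proof.* Take $U$ from Lemma 1. Let $B=UP$ have eigenvalues $\lambda_j=|\lambda_j|e^{\mathrm i\theta_j}$, with $|\theta_j|\le\pi$. Multiplying by $e^{-\mathrm i\theta_j/2}$ and taking real parts gives

$$
|1-s+s\lambda_j|\ge\cos(\theta_j/2)\,(1-s+s|\lambda_j|).
$$

The geometric mean is superadditive, and $\prod_j|\lambda_j|=V(0)/V_*$. So (5) follows from (3) once we show that

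$$
\prod_j\cos(\theta_j/2)\ge2^{-d}\det(I+U). \tag{6}
$$

If $\kappa=1$, then $B$ is a positive multiple of $U$, and (6) is an equality.

Let $d\le3$. If $UPz=\lambda z$ for a complex $z\ne0$, then $y=Pz$ satisfies $y^*Uy=\lambda\,z^*Pz$. The left side is a nonnegative combination of eigenvalues of $U$. By (4), the sector $|\arg\lambda|\le\phi$ is convex, so it contains $\lambda$. Thus the real eigenvalues of $B$ are positive. There is at most one non-real pair, so the product in (6) is at least $\cos^2(\phi/2)$, as required.

For optimality, take $p_i=-r_i^*$. Then $A=-I$, $\kappa=1$ and $V(0)=V_*$. At $s=1/2$ we have $V/V_*=2^{-d}|\det(I-\Pi_\sigma)|$. This determinant vanishes if $\sigma$ has more than one cycle. Otherwise it equals $\prod_{j=1}^d(1-e^{2\pi\mathrm ij/(d+1)})=d+1$. ∎

In particular, three planar robots can keep $3/4$ of the smaller of the initial and desired areas. Four robots in space can keep $1/2$ of the smaller volume.

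### C. Conditioning and extremum seeking

The error of the estimate $g$ depends on the thinnest direction of the formation. By (3), $w_t\le sw_0+(1-s)w_*$. Define the *margin* of an indexing as the largest $m$ such that

$$
w_t(u)\ge m\big(s\,w_0(u)+(1-s)\,w_*(u)\big)\qquad\text{for all }t\ge0\text{ and all }u.
$$

Let $m^*$ be the largest margin over all indexings.

**Theorem 2.** Let the formation gains be equal, and fix any desired formation.

1. If $d=2$, the infimum of $m^*$ over all deployments is $\sin15^\circ$.
2. If $d=3$, every deployment satisfies $m^*\ge\kappa^{-1/4}/150$. For every $\kappa\ge1$, some deployment of distortion $\kappa$ has $m^*\le\kappa^{-1/4}$.

The proof is in Appendix A. For $d=3$, the indexing it uses may differ from that of Theorem 1.

**Corollary 1.** Let $d\le3$, let the formation gains be equal, and use an indexing of margin $m^*$. Let $f\in C^2$ satisfy $-M_HI\preceq\nabla^2f\preceq-\mu I$ with $\mu>0$, and let $x^*$ be its maximizer. Let $\ell$ be the larger diameter of the initial and desired formations, and put $w=\min_{\|u\|=1}\min(w_0(u),w_*(u))$. Then the solution of (1) exists for all $t\ge0$, and

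$$
\|R(t)^{-1}\|\le\frac1{m^*w},\qquad
\|x_0(t)-x^*\|\le e^{-k_0\mu t}\|x_0(0)-x^*\|+\frac{\sqrt d\,M_H\ell^2}{2\mu\,m^*w}.
$$

*Proof.* The centroid minimizes the sum of squared deviations, so $\|R(t)u\|\ge w_t(u)$. This gives the first bound. Since $\|r_i(t)\|\le\ell$, Taylor's theorem gives
$$\|g-\nabla f(x_0)\|\le\delta:=\frac{\sqrt d\,M_H\ell^2}{2m^*w}.$$
Thus $z=x_0-x^*$ satisfies $z^T\dot z\le-k_0\mu\|z\|^2+k_0\delta\|z\|$. Comparison yields the second bound and global existence. ∎

### D. Blocked deployments and the classification

Now let the gains be arbitrary. Put $D(t)=e^{Kt}-I$, with diagonal entries $D_i(t)$, and $M_\sigma=R_\sigma(0)(R^*)^{-1}$. Then (2) becomes $R_\sigma(t)=e^{-Kt}(D(t)+M_\sigma)R^*$. Admissibility is therefore decided by

$$
\Delta_\sigma(t)=\det\big(D(t)+M_\sigma\big),
$$

which is positive for large $t$. Replacing each $p_j$ by $(R^*)^{-T}p_j$, we may assume that $R^*=I$ when studying $\Delta_\sigma$. The rows of $M_\sigma$ are then $(p_{\sigma(i)}-p_{\sigma(0)})^T$.

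Call a tuple $(p_0,\dots,p_d)$ *blocked* if every $\Delta_\sigma$ is negative at some $t\ge0$. We allow the tuple to be affinely dependent. Being blocked is an open condition, so one blocked tuple yields a nonempty open set of blocked deployments. None of these has an admissible indexing.

**Lemma 2.** Blocked deployments exist for $d=4$ with equal formation gains.

The construction is explicit and is given in Appendix B.

**Lemma 3.** Blocked deployments exist for $d=2$ whenever $k_1\ne k_2$.

*Proof.* By symmetry, assume $k_1>k_2$. Choose $T$ so large that
$$c=\frac{D_2(1)}{D_2(T)}-6\,\frac{D_1(1)}{D_1(T)}>0,$$
and choose $L>\max(1,1/c)$. Put $a=3LD_1(1)$, $b=LD_2(1)$ and $p_j=j\,(a,-b)^T$. With $n_i=\sigma(i)-\sigma(0)\in\{\pm1,\pm2\}$, we have, for $t>0$,

$$
\frac{\Delta_\sigma}{D_1D_2}=1+\frac{n_1a}{D_1}-\frac{n_2b}{D_2}.
$$

If $n_1<0$, this is at most $1-L<0$ at $t=1$. If $n_2>0$, it is at most $1-Lc<0$ at $t=T$. Exactly one indexing has $n_1>0>n_2$. Move $p_1$ slightly off the line, to the side that makes $\Delta_\sigma(0)<0$ for that indexing. The other five strict inequalities persist. ∎

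For a deployment, write the last coordinate vector uniquely as $e_d=\sum_j\alpha_jp_j$ with $\sum_j\alpha_j=0$. Then $e_d=\sum_{i\ge1}\alpha_{\sigma(i)}(p_{\sigma(i)}-p_{\sigma(0)})$, and hence

$$
(M_\sigma^{-1})_{dd}=\alpha_{\sigma(d)}. \tag{7}
$$

**Lemma 4.** If blocked deployments exist in dimension $d-1$ for gains $k_1,\dots,k_{d-1}$, then they exist in dimension $d$ for $k_1,\dots,k_{d-1},k_d$, for every $k_d>0$.

*Proof.* Place a blocked deployment $p_0,\dots,p_{d-1}$ in the hyperplane $e_d^\perp$. Add the point $p_d=\frac1d\sum_{j<d}p_j+he_d$, with $h>0$.

If $\sigma(d)=d$, the last column of $D+M_\sigma$ is $(D_d+h)e_d$. So $\Delta_\sigma$ is a positive multiple of the corresponding determinant in dimension $d-1$, and is negative somewhere.

If $\sigma(d)\ne d$, write $M_\sigma=\bar M\operatorname{diag}(1,\dots,1,h)$, where $\bar M$ is the invertible matrix obtained for $h=1$. By (7), $(\bar M^{-1})_{dd}=-1/d$. Now $\Delta_\sigma(0)=h\det\bar M$, whereas

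$$
\lim_{h\to0}h^{-1}\Delta_\sigma(2dh/k_d)=\det\big(\bar M+2d\,e_de_d^T\big)=-\det\bar M.
$$

So $\Delta_\sigma$ takes both signs when $h$ is small. There are finitely many indexings, so one $h$ serves for all. ∎

The next lemma shows that collapse is typically a true singularity of the closed loop. Its proof is in Appendix C.

**Lemma 5.** Fix $R^*$, the gains and a strictly concave quadratic field. For almost every deployment, each inadmissible indexing gives $\|x_0(t)\|\to\infty$ as $t$ approaches the first time at which $R_\sigma(t)$ is singular.

We can now state the main result.

**Theorem 3.** Fix $d\ge2$, an invertible $R^*$ and positive gains. Every deployment has an admissible indexing if and only if

$$
d\le3\qquad\text{and}\qquad k_1=\dots=k_d.
$$

Otherwise, a nonempty open set of deployments has no admissible indexing. On any given strictly concave quadratic field, almost every deployment in that set escapes to infinity in finite time under each of the $(d+1)!$ indexings.

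*Proof.* Sufficiency is Theorem 1. If the formation gains are equal and $d\ge4$, apply Lemma 2 and then Lemma 4 repeatedly. If two formation gains differ, renumber the followers' places and the coordinates so that they are $k_1$ and $k_2$. Then apply Lemmas 3 and 4 in the same way. The last assertion follows from Lemma 5. ∎

Theorem 3 is consistent with [1], where unequal gains are permitted but the desired triangle may be rotated.

## IV. Two Remedies in Arbitrary Dimension

Theorem 3 concerns gains fixed in advance and a team of minimal size. The obstruction disappears if the gains may depend on the deployment, or if the team is large enough.

**Proposition 1.** For every $d$, $R^*$ and deployment, there are an indexing and a number $\rho>1$ such that the indexing is admissible whenever $k_{i+1}\ge\rho k_i$ for $1\le i<d$.

*Proof.* Take $R^*=I$. We first show, by induction from the trivial case $d=0$, that some $M_\sigma$ has all leading principal minors positive.

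The $\alpha_j$ in (7) have zero sum and do not all vanish, so we can choose $\sigma(d)$ with $\alpha_{\sigma(d)}>0$. By (7) and Cramer's rule, the leading minors of orders $d-1$ and $d$ are then nonzero and have the same sign, however the other points are ordered. In particular, those points project to a deployment in $e_d^\perp$. Order them by the induction hypothesis.

Now expand in principal minors:
$$\Delta_\sigma=\sum_{J\subset\{1,\dots,d\}}\det M_\sigma[J]\prod_{j\notin J}D_j.$$
Convexity of the exponential gives $D_{i+1}\ge\rho D_i$. So if $|J|=l$ and $J\ne\{1,\dots,l\}$, the product is at most $\rho^{-1}\prod_{j>l}D_j$. For large $\rho$, the leading minor dominates the terms of each order $l$, uniformly in $t$. Hence $\Delta_\sigma(t)\ge\det M_\sigma>0$. ∎

For $N>d+1$ robots, replace $R^{-1}$ in (1) by the pseudoinverse. The margin is defined as before, and a positive margin keeps $R$ of full column rank.

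**Proposition 2.** Let $N\ge2d+1$ and let the formation gains be equal. If the initial and desired configurations affinely span $\mathbb R^d$, then

$$
m^*\ge\frac12\left[\binom{N-1-d}{d}\Big/\binom{N-1}{d}\right]^{1/2}>0.
$$

*Proof.* Now $\dim H=N-1$, and the ranges $\mathcal X,\mathcal Y$ of $X,Y$ have dimension $d$. Project a unit $d$-vector representing $\Pi_\sigma\mathcal X$ onto $\Lambda^d(\mathcal Y^\perp)\subset\Lambda^dH$. The norm of the projection is the product of the sines of the principal angles between $\Pi_\sigma\mathcal X$ and $\mathcal Y$.

Since $\Lambda^dH$ is irreducible, Schur's lemma shows that the mean square of this norm is the ratio of dimensions in brackets. For some $\sigma$, the least principal angle $\theta$ therefore has $\sin^2\theta$ at least that ratio. The vectors $\Pi_\sigma Xu$ and $Yu$ then make an angle of at most $\pi-\theta$. So the margin is at least $\sin(\theta/2)\ge\frac12\sin\theta$. ∎

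## V. Conclusion

With equal formation gains, a minimal team in the plane or in space can always be indexed so that the law of [1] stays well defined while it acquires a formation of prescribed shape and orientation. The guarantee on conditioning is uniform in the plane and decays as $\kappa^{-1/4}$ in space. Indexing can fail altogether from dimension four onward, and also in the plane and in space when two formation gains differ.

We have not optimized the constant $1/150$. We have also not treated teams with $d+2\le N\le2d$ robots.

## Appendix

### A. Proof of Theorem 2

By (3), the ratio $w_t(u)/(sw_0(u)+(1-s)w_*(u))$ is the norm of a convex combination of the unit vectors along $Yu$ and $BYu$. As $t$ varies, its least value is attained at their midpoint. The margin of $B=UP$, with $U$ orthogonal, is therefore

$$
m(UP)=\tfrac12\min_{\|z\|=1}\|z+Uy\|,\qquad y=\frac{Pz}{\|Pz\|}. \tag{8}
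$$

It vanishes if $B$ has a negative eigenvalue. Also, $|m(UP)-m(U'P)|\le\frac12\|U-U'\|$.

**The plane.** Choose $U$ as in (4). Since $z^Ty>0$, the angle between $z$ and $Uy$ is less than $150^\circ$. Hence $m^*\ge\cos75^\circ=\sin15^\circ$.

For sharpness, let $Q$ be the rotation through $60^\circ$, and let $P=\operatorname{diag}(1,\epsilon^2)$. Odd permutations give $\det B<0$, hence margin zero. Even permutations give rotations $U$ through $180^\circ$ and $\pm60^\circ$, and the first of these has margin zero. If $z$ points along $(\pm\epsilon,1)$, then $y$ points along $(\pm1,\epsilon)$. So $P$ turns some vector through nearly $90^\circ$ in either sense, and the two remaining margins tend to $\cos75^\circ$ as $\epsilon\to0$.

**Coordinates in space.** Use the orthonormal basis $\frac12(1,1,-1,-1)$, $\frac12(1,-1,1,-1)$, $\frac12(1,-1,-1,1)$ of $H$. The $\Pi_\sigma$ become the signed permutation matrices with an even number of minus signs.

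The twelve rotations among them form the tetrahedral group $\mathcal T$, whose unit quaternions include all $\frac12(\pm1,\pm1,\pm1,\pm1)$. This group has index two in the rotation group of the cube. All quarter turns about coordinate axes lie in the other coset.

**Upper bound in space.** Take $A=-\operatorname{diag}(\kappa,\sqrt\kappa,1)$. Each $B=\Pi_\sigma A$ has one nonzero entry in each row and column, and an odd number of these entries are negative. So the entries along some cycle of the underlying permutation have negative product. If that cycle has length one or three, $B$ has a negative eigenvalue.

If it has length two, there are orthonormal $e,e'$ with $Be=ae'$ and $Be'=-be$, where $a,b>0$ and $a/b\ge\sqrt\kappa$. Taking $z=(-\sqrt b\,e+\sqrt a\,e')/\sqrt{a+b}$ in (8) gives
$$m(B)\le\sqrt{b/(a+b)}\le\kappa^{-1/4}.$$

**Lower bound in space.** We compare two indexings. One minimizes the rotation angle. The other is useful when that angle is close to $90^\circ$.

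*Step 1: the least rotation.* Among the rotations of the form $\Pi_\sigma Q$, let $U$ have the least angle $\phi$. By (4), $\gamma=\cos\phi\ge0$. In (8), $\|z+Uy\|\ge y^Tz+y^TUy\ge\gamma$. Therefore

$$
m^*\ge\gamma/2. \tag{9}
$$

*Step 2: distance to a quarter turn.* Let $(q_0,q_1,q_2,q_3)$ be the unit quaternion of $U$, with $q_0=\cos(\phi/2)\ge1/\sqrt2$. Let $a\ge b\ge c$ be $|q_1|,|q_2|,|q_3|$ in decreasing order.

Multiplication by a suitable element of $\mathcal T$ produces the real part $(q_0+a+b+c)/2$. Minimality of $\phi$ thus gives $a+b+c\le q_0$. It follows that $1-q_0^2=a^2+b^2+c^2\le aq_0$, and

$$
b+c\le q_0-a\le\frac{2q_0^2-1}{q_0}\le\sqrt2\,\gamma.
$$

Some quarter turn $W_0$ about a coordinate axis has quaternion inner product $(q_0+a)/\sqrt2$ with $U$. Hence

$$
\|U-W_0\|^2=4\Big(1-\frac{(q_0+a)^2}2\Big)=2(q_0-a)^2+4(b^2+c^2)\le12\gamma^2.
$$

If $W$ is any quarter turn about a coordinate axis, then $WW_0^{-1}\in\mathcal T$. So $WW_0^{-1}U$ also comes from an indexing, and it lies within $2\sqrt3\,\gamma$ of $W$. Consequently

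$$
m^*\ge m(WP)-\sqrt3\,\gamma. \tag{10}
$$

*Step 3: a good axis.* One of the two ratios of consecutive eigenvalues of $P$ is at most $\sqrt\kappa$. So $P$ has a unit eigenvector $\xi$ such that its restriction to $\xi^\perp$ has condition number $\eta\le\sqrt\kappa$. Choose a coordinate vector $n$ with $|n^T\xi|\ge1/\sqrt3$, and let $W$ be a quarter turn about $n$. We claim that, for all $z,y$ as in (8),

$$
\varepsilon:=\|z+Wy\|\ge\frac1{16\sqrt\eta}. \tag{11}
$$

We may assume $\varepsilon\le1/16$. Since $y^TWy=(n^Ty)^2$,
$$y^Tz+(n^Ty)^2\le\varepsilon.$$
As $y^Tz>0$, this gives $|n^Ty|\le1/4$. Since $n^TW=n^T$, also $|n^Tz|\le\varepsilon+|n^Ty|\le5/16$.

Let primes denote projections onto $\xi^\perp$. For a unit vector $v$, the component of $\xi$ orthogonal to $v$ has norm $\|v'\|$. Hence $|n^T\xi|\le|n^Tv|+\|v'\|$, and
$$\|y'\|,\ \|z'\|\ \ge\ \frac1{\sqrt3}-\frac5{16}\ >\ \frac14.$$

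Let $\lambda_-\le\lambda_+$ be the eigenvalues of $P$ on $\xi^\perp$. Multiplying $z'^TPz'\ge\lambda_-\|z'\|^2$ by $z'^TPz'\ge\|Pz'\|^2/\lambda_+$ shows that $y'^Tz'\ge\eta^{-1/2}\|y'\|\|z'\|$. Moreover, $(\xi^Ty)(\xi^Tz)\ge0$. Thus $\varepsilon\ge y^Tz\ge y'^Tz'\ge1/(16\sqrt\eta)$, which proves (11).

By (11), $m(WP)\ge\kappa^{-1/4}/32$. Together with (9) and (10), this gives $(1+2\sqrt3)\,m^*\ge\kappa^{-1/4}/32$. Finally, $32(1+2\sqrt3)<150$. ∎

### B. Proof of Lemma 2

Let $E:H\to\mathbb R^d$ be the isomorphism $z\mapsto(z_i-z_0)_{i\ge1}$. Then $M_\sigma=E\Pi_\sigma AE^{-1}$. For equal gains it follows that $\Delta_\sigma=\det(\tau I+\Pi_\sigma A)$, where $\tau=e^{kt}-1$ ranges over $[0,\infty)$.

With coordinates numbered $0,\dots,4$, the following vectors form an orthogonal basis of $H$:

$$
\begin{aligned}
u_1&=(0,7,-7,4,-4),& u_2&=(-6,-2,-2,5,5),\\
u_3&=(-14,11,11,-4,-4),& u_4&=(0,-4,4,7,-7).
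\end{aligned}
$$

Take $A=-P$, where $Pu_j=\epsilon^{2j}u_j$ and $\epsilon>0$ is small. Then $\Delta_\sigma$ has the sign of $\det(\tau P^{-1}-\Pi_\sigma)$.

Work in the normalized basis $u_j/\|u_j\|$. Fix $l\in\{1,2,3,4\}$ and put $\tau=\epsilon^{2l+1}$. As $\epsilon\to0$, the first $l$ diagonal entries of $\tau P^{-1}$ tend to zero and the others tend to $+\infty$. After division by the product of the latter, the determinant tends to the leading principal minor $\mu_l$ of order $l$ of $-\Pi_\sigma$. It therefore suffices to show that each $\sigma$ has some $\mu_l<0$.

For odd $\sigma$, $\mu_4=-1$. For even $\sigma$, put

$$
b_{jl}=u_j^T\Pi_\sigma u_l=\sum_{i=0}^4u_j(i)\,u_l(\sigma(i)),\qquad \beta=b_{11}b_{22}-b_{12}b_{21}.
$$

Then $\mu_1$ has the sign of $-b_{11}$, and $\mu_2$ has the sign of $\beta$. The matrix $-\Pi_\sigma$ is orthogonal with determinant one, so each entry equals its cofactor. Hence $\mu_3$ has the sign of $-b_{44}$. We need

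$$
b_{11}>0\qquad\text{or}\qquad b_{44}>0\qquad\text{or}\qquad\beta<0.
$$

These three numbers are unchanged when $\sigma$ is inverted. The table lists all even permutations up to inversion: the identity, 10 three-cycles, 15 double transpositions and 12 five-cycles.

| Permutations | Certificate, in the same order |
|---|---|
| identity | $b_{11}=130$ |
| (013), (024), (014), (023) | $b_{11}=93,\ 93,\ 37,\ 37$ |
| (034), (134), (234) | $b_{11}=82,\ 33,\ 33$ |
| (012), (123), (124) | $b_{44}=82,\ 33,\ 33$ |
| (13)(24), (01)(34), (02)(34) | $b_{11}=112,\ 17,\ 17$ |
| (14)(23), (03)(12), (04)(12) | $b_{44}=112,\ 17,\ 17$ |
| (02)(13), (01)(24), (04)(13), (03)(24) | $b_{11}=72,\ 72,\ 105,\ 105$ |
| (03)(14), (04)(23), (02)(14), (01)(23) | $b_{44}=72,\ 72,\ 105,\ 105$ |
| (12)(34) | $\beta=(-130)(94)$ |
| (01342), (03124), (01324), (02413) | $b_{11}=40,\ 7,\ 28,\ 28$ |
| (03214), (01432), (01423), (02314) | $b_{44}=40,\ 7,\ 28,\ 28$ |
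| (01234), (02143) | $\beta=-373,\ -373$ |
| (01243), (02134) | $\beta=-37,\ -37$ |

For the last two rows, $(b_{11},b_{12},b_{21},b_{22})$ equals $(-93,-5,-56,1)$ for (01234) and $(-37,-93,0,1)$ for (01243). The second permutation in each row reverses the signs of both $b_{12}$ and $b_{21}$.

Every permutation thus has a negative leading minor. The deployment is blocked for all sufficiently small $\epsilon$. ∎

### C. Proof of Lemma 5

Up to a constant, $f(x)=-\frac12(x-x^*)^TG(x-x^*)$ with $G$ positive definite. Put $z=x_0-x^*$, and let $\psi(R)$ have entries $\frac12r_i^TGr_i$. Then (1) gives

$$
\dot z=-k_0Gz-k_0R^{-1}\psi(R). \tag{12}
$$

Let $Z$ be the algebraic set of matrices $R$ for which the augmented matrix $[R\ \ \psi(R)]$ has rank less than $d$. It lies in the irreducible hypersurface $\det R=0$. It omits the singular matrix with $r_i=e_i$ for $i<d$ and $r_d=2e_1$. Therefore $\dim Z\le d^2-2$.

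By (2), the path $R_\sigma(t)$ meets $Z$ only if $R_\sigma(0)$ belongs to
$$\{R^*+e^{Kt}(R-R^*):R\in Z,\ t\ge0\}.$$
This is a smooth image of finitely many manifolds of dimension at most $d^2-1$, so it has measure zero. The matrix $R_\sigma(0)$ depends on the starting points through a surjective linear map. Hence, for almost every deployment, none of the $(d+1)!$ paths meets $Z$.

Take such a deployment and an inadmissible indexing, with first singular time $t_*>0$. The function $R(t)^{-1}\psi(R(t))$ is meromorphic in $t$. If it were regular at $t_*$, then $\psi(R(t_*))$ would lie in the range of $R(t_*)$, which would put $R(t_*)$ in $Z$. So it has a pole there. By (12), for $t<t_*$,

$$
e^{k_0Gt}z(t)=z(0)-k_0\int_0^te^{k_0G\tau}R(\tau)^{-1}\psi(R(\tau))\,d\tau.
$$

Near $t_*$, the integrand has the form $(t_*-\tau)^{-j}(v+o(1))$, with an integer $j\ge1$ and a vector $v\ne0$. The component of the integral along $v$ diverges, so $\|z(t)\|\to\infty$ as $t\uparrow t_*$. ∎
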